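# Sequential Predictive Two-Sample Testing without Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sequential classification-based two-sample test of Podkopaev and Ramdas, which bets on the predictions of a classifier with stakes chosen by the online Newton step (ONS). The existing proof of its power imports the logarithmic regret bound for ONS. We show that no regret bound is needed. Treating ONS as plain gradient ascent, we obtain one telescoping inequality from $\log(1+x)\le x$. For learned classifiers, consistency then follows from the divergence of the harmonic series. For the oracle classifier, the same inequality produces a nonnegative supermartingale whose convergence identifies the growth rate of the wealth. We recover both main theorems under their original assumptions. The proof works for every positive step constant, including values for which the worst-case regret is linear.

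## 1 Introduction

We consider the problem of deciding, from a stream of data, whether two distributions $P$ and $Q$ coincide. Following the betting approach of Shafer [10] and of Shekhar and Ramdas [11], Podkopaev and Ramdas [7] proposed a sequential two-sample test (2ST) that wagers on a classifier's ability to tell the two sources apart. Their analysis has two main results. The first bounds the growth rate of the wealth for an oracle classifier. The second shows that the practical test, whose classifier is learned online, is valid and consistent. We give a simpler proof of both.

The proof in [7, Appendix D] rests on the $O(\log t)$ regret of ONS, due to Hazan et al. [5] and adapted to betting by Cutkosky and Orabona [2]. The later analyses of ONS-based tests that we know of also pass through regret, for example those of Durand and Wintenberger [3] and Zhao [15]. Waudby-Smith et al. [14] showed that sublinear portfolio regret yields the optimal growth rate. Ramdas [8] recently built log-optimal predictive 2STs whose stakes can be set by a universal portfolio. That strategy has a short regret proof, but it defines a different test.

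Our tools come from first-order optimization. Tracking the squared distance to a comparator is the classical analysis of projected gradient methods [12, 16]. Combining it with supermartingale convergence is standard in stochastic approximation; see Robbins and Siegmund [9]. The closest work in technique is that of Li and Orabona [6], who studied stochastic gradient descent with predictable adaptive step sizes of the kind that appear below. Busseti et al. [1] used projected stochastic gradients to compute log-optimal bets. Our contribution is the observation that such first-order reasoning suffices for the theorems of [7], even when the payoffs are not i.i.d.

**Problem Setup.** The data $(Z_t,W_t)_{t\ge1}$ are independent copies of a pair $(Z,W)$. The label $W$ is uniform on $\{-1,+1\}$, and $Z$ has law $P$ given $W=+1$ and law $Q$ given $W=-1$. We test $H_0:P=Q$ against $H_1:P\ne Q$. A test that rejects at a stopping time $\tau$ has *level* $\alpha\in(0,1)$ if $\mathbb P_{H_0}(\tau<\infty)\le\alpha$. It is *consistent* if $\mathbb P_{H_1}(\tau<\infty)=1$.

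**Two-Sample Testing by Betting.** Let $\mathcal F_t$ be generated by the first $t$ observations. Using only $\mathcal F_{t-1}$, a player picks a function $h_t:\mathcal Z\to[-1,1]$ and a betting fraction $\lambda_t\in[0,1/2]$. The payoff, the wealth and the rejection time are

$$
f_t=W_t\,h_t(Z_t),\qquad \mathcal K_n=\prod_{t=1}^n(1+\lambda_tf_t),\qquad \tau=\inf\{n\ge1:\mathcal K_n\ge1/\alpha\}. \tag{1}
$$

For the analysis, all sequences are continued past $\tau$.

**Contributions.** We prove Theorems 1 and 2 of [7] in full (Section 2). Both follow from one deterministic inequality, Lemma 3, which we prove in a few lines. The only outside results we use are Ville's inequality, the convergence of nonnegative supermartingales, and the strong law of large numbers. The theorem on the practical test needs only the first of these.

## 2 Classification-based Two-Sample Testing

Let $\mathcal G$ be a class of predictors $g:\mathcal Z\to[-1,1]$ that is closed under multiplication by scalars in $[-1,1]$. With the convention $\operatorname{sign}[0]=+1$, the misclassification and squared risks are

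$$
R_{\mathrm m}(g)=\mathbb P\big(W\operatorname{sign}[g(Z)]<0\big),\qquad R_{\mathrm s}(g)=\mathbb E\big[(g(Z)-W)^2\big].
$$

**Betting Fractions.** Fix a step constant $c>0$. Starting from $\lambda_1=0$ and $a_0=1$, ONS sets

$$
z_t=\frac{f_t}{1+\lambda_tf_t},\qquad a_t=a_{t-1}+z_t^2,\qquad \lambda_{t+1}=\frac12\wedge\Big(0\vee\Big(\lambda_t+\frac{c\,z_t}{a_t}\Big)\Big). \tag{2}
$$

The tests of [7] take $c=2/(2-\log3)$. Our results hold for every $c>0$.

*Remark 1.* Algorithm 1 in the arXiv version of [7] contains a misprint: it sets $z_t=f_t/(1-\lambda_t)$ and subtracts $cz_t/a_t$. Read literally, it would never bet on a perfect classifier ($f_t\equiv1$). Recursion (2) is the update of [2, Algorithm 1], which the proofs in [7] invoke, written for payoffs instead of losses and clipped to $[0,1/2]$ as in [7]. Our proofs also cover clipping to $[-1/2,1/2]$. The only change is that the constant in Lemma 3 increases by one.

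**Oracle Test.** The oracle test uses the same function $h_t=h$ in every round. In the *misclassification version*, $h=\operatorname{sign}[g_\star]$, where $g_\star$ minimizes $R_{\mathrm m}$ over $\mathcal G$. In the *squared version*, $h=g_\star$, where $g_\star$ minimizes $R_{\mathrm s}$ over $\mathcal G$. The growth rate of a constant bet $\lambda$, and the best such rate, are

$$
G(\lambda)=\mathbb E\big[\log(1+\lambda Wh(Z))\big],\qquad G_\star=\max_{|\lambda|\le1/2}G(\lambda).
$$

The next result is proved in Appendix A.3.

**Theorem 1** (cf. [7, Theorem 1]). *Consider either version of the oracle test.*

1. *Under $H_0$, we have $\mathbb P_{H_0}(\tau<\infty)\le\alpha$.*
2. *Under $H_1$, we have $\frac1n\log\mathcal K_n\to G_\star$ almost surely. Moreover:*

   (a) *In the misclassification version,*
   $$
   \big(\tfrac12-R_{\mathrm m}(g_\star)\big)^2\ \le\ G_\star\ \le\ 3\big(\tfrac12-R_{\mathrm m}(g_\star)\big)^2\wedge\big(\tfrac12-R_{\mathrm m}(g_\star)\big),
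   $$
   *so the test is consistent when $R_{\mathrm m}(g_\star)<1/2$.*

   (b) *In the squared version,*
   $$
   \tfrac14\,\mathbb E[Wg_\star(Z)]\ \le\ G_\star\ \le\ \tfrac12\,\mathbb E[Wg_\star(Z)],
   $$
   *so the test is consistent when $\mathbb E[Wg_\star(Z)]>0$.*

In [7], the lower bounds are stated for $\liminf_n\frac1n\log\mathcal K_n$, and the constant $3$ in (a) is $16/3$. For the usual value of $c$, the exact limit can also be deduced from the regret bound, along the lines of [14].

**Practical Test.** The sequential classification-based 2ST (Seq-C-2ST) replaces $g_\star$ by predictors $g_t\in\mathcal G$. Here $g_1\equiv0$, and $g_t$ is produced by an arbitrary learning algorithm from the first $t-1$ observations. The two learnability conditions of [7] ask that these predictors beat chance in the long run.

**Assumption 1** ($R_{\mathrm m}$-learnability). Under $H_1$, almost surely, $\limsup_n\frac1n\sum_{t=1}^n\mathbf 1\{W_t\operatorname{sign}[g_t(Z_t)]<0\}<\frac12$.

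**Assumption 2** ($R_{\mathrm s}$-learnability). Under $H_1$, almost surely, $\limsup_n\frac1n\sum_{t=1}^n(g_t(Z_t)-W_t)^2<1$.

The guarantee for Seq-C-2ST is also proved in Appendix A.3.

**Theorem 2** (cf. [7, Theorem 2]). *Consider Seq-C-2ST with $h_t=\operatorname{sign}[g_t]$ or with $h_t=g_t$.*

1. *Under $H_0$, we have $\mathbb P_{H_0}(\tau<\infty)\le\alpha$.*
2. *Under $H_1$, we have $\mathbb P_{H_1}(\tau<\infty)=1$ in each of two cases:*

   (a) *$h_t=\operatorname{sign}[g_t]$ and Assumption 1 holds;*

   (b) *$h_t=g_t$ and Assumption 2 holds.*

One idea drives both proofs. Let $r_t$ be the amount by which the log-return of a constant bet exceeds that of the player in round $t$. A regret bound controls $\sum_t r_t$. We look instead at $\sum_t r_t/a_{t-1}$, whose partial sums stay below a constant by telescoping. Since $a_{t-1}\le4t$, no constant bet can keep a lead over the player that grows linearly. Under either learnability assumption, a small constant bet would keep such a lead if the test never stopped.

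*Remark 2.* The regret-based proof [2, 5, 7] uses four ingredients that are absent here:

- a curvature inequality for exp-concave losses;
- a time-varying potential $a_{t-1}(\lambda_t-u)^2$ for a comparator $u$, with $c$ tuned so that the curvature cancels its growth;
- the logarithmic estimate for $\sum_tz_t^2/a_t$;
- a comparator fitted to the empirical moments of the payoffs at each horizon.

In their place, each theorem uses one summation by parts, and Theorem 1 also uses supermartingale convergence.

The following example shows that our argument is not a regret bound in another form. It applies to step constants for which no sublinear regret bound is true.

**Example 1.** Let $c\le1/25$, and let the payoff be $-1$ for $n$ rounds and then $+1$ for $2n$ rounds. In the first phase $\lambda_t=0$, and $a_n=n+1$. Each later update raises $\lambda_t$ by at most $c/n$, so $\lambda_t\le2c$ throughout and $\log\mathcal K_{3n}\le4cn\le0.16\,n$. The constant bet $1/3$ has log-wealth $n\log(32/27)>0.169\,n$. Thus the worst-case regret is linear, yet Theorems 1 and 2 hold for this $c$.

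## 3 Conclusion

The guarantees of Podkopaev and Ramdas do not depend on the second-order nature of ONS or on its particular step constant. They follow from the elementary analysis of gradient ascent with decreasing steps. The consistency argument is deterministic, so it applies to any test that runs (2) on payoffs in $[-1,1]$ whose running averages have a positive lower limit.

Regret bounds remain useful for questions that these two theorems do not address. They give lower bounds on the wealth at every finite time, and hence bounds on expected stopping times [3, 14]. We do not obtain those here.

---

## Appendix A: Proofs

### A.1 Auxiliary Results

**Proposition 1** (Ville's inequality and Doob's convergence theorem [13, 4]). *A nonnegative supermartingale $(M_n)_{n\ge0}$ satisfies $\mathbb P(\exists n:M_n\ge b)\le\mathbb E[M_0]/b$ for every $b>0$, and it converges almost surely to a finite limit.*

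We also need the elementary bounds

$$
x-x^2\ \le\ \log(1+x)\ \le\ x-\tfrac13x^2,\qquad |x|\le\tfrac12. \tag{3}
$$

They hold because $x-\log(1+x)=x^2\int_0^1\frac{y}{1+xy}\,dy$ and $\frac12\le1+xy\le\frac32$.

### A.2 Supporting Lemma

Run (2) on any sequence $f_t\in[-1,1]$. Then $|z_t|\le2$, and so $a_{t-1}\le4t$. The numbers

$$
\varepsilon_t:=\frac1{a_{t-1}}-\frac1{a_t}=\frac{z_t^2}{a_{t-1}a_t}\ \ge\ \frac{z_t^2}{a_t^2}
$$

are nonnegative and satisfy $\sum_{t=1}^n\varepsilon_t=1-1/a_n$.

**Lemma 3.** *Fix $u\in[0,1/2]$ and let $r_t=\log(1+uf_t)-\log(1+\lambda_tf_t)$. For every $n\ge0$,*

$$
Y_n:=\sum_{t=1}^n\frac{r_t}{a_{t-1}}\ \le\ C:=\frac1{8c}+\frac c2+1.
$$

*Proof.* Put $d_t=u-\lambda_t$. Then $r_t=\log(1+d_tz_t)\le d_tz_t\le1$. Clipping to $[0,1/2]$ cannot increase the distance to $u$, so

$$
d_{t+1}^2\le\Big(d_t-\frac{cz_t}{a_t}\Big)^2\le d_t^2-\frac{2c\,r_t}{a_t}+c^2\varepsilon_t.
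$$

Therefore

$$
\frac{r_t}{a_{t-1}}=\frac{r_t}{a_t}+r_t\varepsilon_t\le\frac{d_t^2-d_{t+1}^2}{2c}+\Big(\frac c2+1\Big)\varepsilon_t.
$$

Sum over $t\le n$, and use $d_1^2\le1/4$ and $\sum_t\varepsilon_t\le1$. ∎

### A.3 Proofs for Section 2

**Proof of Theorem 1.**

*Part 1.* Under $H_0$, the label $W_t$ has mean zero and is independent of $Z_t$ and the past. Hence $\mathbb E[f_t\mid\mathcal F_{t-1}]=0$ for any predictable $h_t$. The wealth is thus a nonnegative martingale starting at one, and Ville's inequality gives the claim.

*Part 2.* Let $\mu=\mathbb E[Wh(Z)]$ and $v=\mathbb E[h(Z)^2]$. The optimality of $g_\star$ gives $\mu\ge0$ in both versions:

- In the misclassification version, $v=1$ and $\mu=1-2R_{\mathrm m}(g_\star)\in[0,1]$, because $R_{\mathrm m}(g_\star)\le R_{\mathrm m}(0)=1/2$.
- In the squared version, $R_{\mathrm s}(sg_\star)=1-2s\mu+s^2v$ is minimized over $s\in[0,1]$ at $s=1$. Its derivative there is nonpositive, so $\mu\ge v\ge0$.

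*Step 1: the limit.* For $\lambda\le0$ we have $G(\lambda)\le\lambda\mu\le0=G(0)$. Hence $G_\star=G(u)$ for some $u\in[0,1/2]$. Apply Lemma 3 with this $u$. The variables $r_t$ are bounded, $a_{t-1}$ is $\mathcal F_{t-1}$-measurable, and

$$
\mathbb E[r_t\mid\mathcal F_{t-1}]=G(u)-G(\lambda_t)\ge0.
$$

So $C-Y_n$ is a nonnegative supermartingale, and almost surely $Y_n$ has a finite limit $Y_\infty$. Put $y_n=Y_n-Y_\infty$, so that $y_n\to0$. Summation by parts, as in Kronecker's lemma, gives

$$
\sum_{t=1}^nr_t=\sum_{t=1}^na_{t-1}(y_t-y_{t-1})=a_ny_n-y_0-\sum_{t=1}^nz_t^2y_t=o(n),
$$

since $a_n\le4n+1$ and $z_t^2\le4$. By the strong law of large numbers for bounded i.i.d. variables,

$$
\frac1n\log\mathcal K_n=\frac1n\sum_{t=1}^n\log(1+uf_t)-\frac1n\sum_{t=1}^nr_t\ \longrightarrow\ G_\star\quad\text{almost surely}.
$$

In particular, the test is consistent whenever $G_\star>0$.

*Step 2: the constants.* By (3), for $\lambda\in[0,1/2]$,

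$$
\lambda\mu-\lambda^2v\ \le\ G(\lambda)\ \le\ \lambda\mu-\tfrac13\lambda^2v.
$$

This gives $G_\star\le\mu/2$ in both versions.

(a) Since $v=1$, we have $G_\star\ge G(\mu/2)\ge\mu^2/4$ and $G_\star\le\max_{\lambda\in\mathbb R}(\lambda\mu-\lambda^2/3)=3\mu^2/4$. Now substitute $\mu/2=\frac12-R_{\mathrm m}(g_\star)$.

(b) Since $v\le\mu$, we have $G_\star\ge G(1/2)\ge\mu/2-v/4\ge\mu/4$. ∎

**Proof of Theorem 2.**

*Part 1.* The proof of Part 1 of Theorem 1 covers every predictable $h_t$.

*Part 2.* In case (a), the summand in Assumption 1 equals $(1-f_t)/2$. In case (b), the summand in Assumption 2 equals $(1-f_t)^2\ge1-2f_t$. In either case, almost surely,

$$
m:=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nf_t\in(0,1].
$$

Fix an outcome on which this holds, and suppose that $\tau=\infty$ on it. Lemma 3 is deterministic, so we may apply it with $u=m/2$. We have $\log\mathcal K_n<\log(1/\alpha)$ for all $n$, and $\log(1+uf_t)\ge uf_t-u^2$ by (3). Hence

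$$
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nr_t\ \ge\ um-u^2=u^2.
$$

Let $\delta=u^2/2>0$. The sums $S_n=\sum_{t=1}^n(r_t-\delta)$ tend to $+\infty$, so they are bounded below by some finite $-B$. Summation by parts gives

$$
Y_n-\sum_{t=1}^n\frac{\delta}{a_{t-1}}=\sum_{t=1}^n\varepsilon_tS_t+\frac{S_n}{a_n}\ \ge\ -B,
$$

because the weights $\varepsilon_1,\dots,\varepsilon_n,1/a_n$ are nonnegative and sum to one. Using $a_{t-1}\le4t$ and $Y_n\le C$, we conclude that

$$
\frac\delta4\sum_{t=1}^n\frac1t\ \le\ B+C\qquad\text{for every }n.
$$

This contradicts the divergence of the harmonic series. Hence $\tau<\infty$ almost surely. ∎
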